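# Optimal Conditioning over a Sequence of Rank Two Updates: Sharp Bounds for Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schnabel showed that restricting Davidon's optimally conditioned update to the convex class increases the condition number of a single update by a factor less than 32/27. We consider a whole sequence of updates, made along arbitrary steps on a strictly convex quadratic in at least three variables. We show that one inequality characterizes the sequences of condition numbers that Davidon's update can produce from an initial error of given size. For each such sequence we construct steps on which no positive definite choice from the Broyden family does better at any update, even with hindsight. Davidon's rule is therefore exactly optimal in the worst case. Restricting it to the convex class at most doubles the worst case of a natural measure of accumulated conditioning, however many updates are made. No rule within the convex class improves the constant 2.

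## 1. Introduction

A quasi-Newton method keeps a symmetric positive definite (s.p.d.) approximation $H$ to an inverse Hessian. Given a step $s$ and a change of gradient $y$ with $s^Ty>0$, the family of Broyden (1970) offers the updates

$$\bar H=H+\frac{ss^T}{b}-\frac{Hyy^TH}{a}+\phi\,a\Big(\frac sb-\frac{Hy}a\Big)\Big(\frac sb-\frac{Hy}a\Big)^T,\tag{1.1}$$

where $a=y^THy$ and $b=s^Ty$. The convex class is the range $0\le\phi\le1$, running from the DFP update to the BFGS update. Throughout, the dimension is $n\ge3$ and only positive definite updates are admitted.

The condition number $K$ of an update is the ratio of the extreme eigenvalues of $H^{-1}\bar H$. The optimally conditioned (OC) update of Davidon (1975) minimizes $K$ over $\phi$. Schnabel (1976) studied the minimizer within the convex class (OCX) and proved $K(\mathrm{OCX})<\frac{32}{27}K(\mathrm{OC})$, with a sharp constant.

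These results concern one update of a given matrix. After that update the two rules hold different matrices, so Schnabel's inequality cannot be iterated. Nor is it clear that minimizing $K$ now does not force larger values later. Our purpose is to find how well conditioned an entire sequence of updates can be made, and what the convex class costs over such a sequence.

Let $G$ be the inverse Hessian of a strictly convex quadratic, so that $Gy_i=s_i$ for all $i$. The nonzero steps $s_i$ are otherwise arbitrary. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $G^{-1}H$, we measure the error in $H$ and the size of an update by

$$\kappa(H,G)=\prod_j\max\{\lambda_j,\lambda_j^{-1}\},\qquad \nu(K)=\frac{(1+\sqrt K)^2}{4\sqrt K}=\cosh^2\!\big(\tfrac14\ln K\big).\tag{1.2}$$

Write $\kappa=\kappa(H_0,G)$, and let $K_i$ be the condition number of the update from $H_i$ to $H_{i+1}$. We prove

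$$\prod_i\nu(K_i)\le\nu(\kappa)\quad\text{for OC},\qquad\qquad\prod_i\nu(K_i)\le2\nu(\kappa)-1\quad\text{for OCX}.\tag{1.3}$$

Our main result is that the first bound is the exact limit for the whole Broyden family. Given any numbers $L_i>1$ with $\prod\nu(L_i)\le\nu(\kappa)$, there is one problem with initial error $\kappa$ on which every choice of parameters has $K_i\ge L_i$ for every $i$. We also show that the 2 in the second bound is the best constant possible in the convex class.

There is a good deal of related work. Oren and Spedicato (1976), Dennis and Wolkowicz (1993) and Wolkowicz (1994) optimize measures of conditioning for a single update. Fletcher (1970) showed that on a quadratic the convex class moves each eigenvalue of $G^{-1}H$ toward 1. Thus $\kappa(H_i,G)$ cannot increase in that class, but this does not relate its decrease to $K_i$.

The device of charging each update to a potential goes back at least to Byrd and Nocedal (1989). For the associated descriptions of BFGS and DFP as projections, see Fletcher (1991) and Kanamori and Ohara (2010). Closest to (1.3) is the work of Rodomanov and Nesterov (2021). They bound sums of errors along the steps for the convex class, using among others a potential that equals $\ln\kappa(H,G)$ when $H\preceq G$. We know of no earlier exact bound on a sequence of the $K_i$, and no matching lower bound for the family.

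Section 2 puts the updates in a convenient form. Section 3 derives (1.3) from a Pythagorean inequality for one update. Section 4 contains the lower bounds. The steps in the exact constructions are prescribed in advance, so we also show that quasi-Newton steps approach the first bound as $\kappa\to1$. Section 5 draws conclusions.

## 2. The Optimally Conditioned Updates

Let $c=s^TH^{-1}s$, $p=a/b$ and $q=c/b$, so that $pq\ge1$. All our quantities are unchanged by a common scaling of $s$ and $y$. They are also unchanged by the substitution $s\to Ts$, $y\to T^{-T}y$, $H\to THT^T$, $G\to TGT^T$. In proofs we may therefore take

$$G=I,\qquad y=s,\qquad\|s\|=1,$$

and write $\kappa(H)$ for $\kappa(H,I)$. Relative to $s$ and its orthogonal complement,

$$H=\begin{pmatrix}p&z^T\\ z&R\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}q&\tilde z^T\\ \tilde z&\tilde R\end{pmatrix}.$$

The first lemma rearranges calculations of Davidon and Schnabel.

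**Lemma 2.1.** *Let $\xi=1+\phi(pq-1)$. Then $\bar H$ is positive definite if and only if $\xi>0$, and in that case*

$$\bar H=1\oplus\Big(R-\frac{1-\phi}{p}zz^T\Big),\qquad \bar H^{-1}=1\oplus\Big(\tilde R-\frac{\phi p}{\xi}\tilde z\tilde z^T\Big).\tag{2.1}$$

*If also $pq>1$, there is a unit vector $v\perp s$ such that $N=\bar H^{-1/2}H\bar H^{-1/2}$ is the identity on $\{s,v\}^\perp$, and its block in the basis $s,v$ is*

$$N_2=\begin{pmatrix}p&r\\ r&pq/\xi\end{pmatrix},\qquad\det N_2=p/\xi .\tag{2.2}$$

**Proof.** The first formula in (2.1) is (1.1). Put $\Sigma=R-zz^T/p$. Block inversion gives $\tilde R=\Sigma^{-1}$, $\tilde z=-\Sigma^{-1}z/p$ and $z^T\Sigma^{-1}z=p(pq-1)$. The lower block of $\bar H$ is $\Sigma+\phi zz^T/p$. It has determinant $\xi\det\Sigma$ and is positive definite exactly when $\xi>0$. The Sherman–Morrison formula gives its inverse.

The range of $H-\bar H$ lies in the span of $s$ and $z$, so we take $v$ parallel to $\bar H^{-1/2}z$. Since $\bar Hs=s$, we have $s^TNs=p$ and $s^TN^{-1}s=q$. Together with $\det N=p/\xi$, this gives (2.2). ∎

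It is convenient to define

$$h(K)=\tfrac12\big(K^{1/2}+K^{-1/2}\big)=\cosh\big(\tfrac12\ln K\big)=2\nu(K)-1 .$$

For a $2\times2$ s.p.d. matrix, $h$ of the condition number equals $\operatorname{tr}/(2\sqrt{\det})$. Hence every update satisfies

$$h(K)\ \ge\ \frac{\sqrt p\,(\xi+q)}{2\sqrt\xi}\ \ge\ \sqrt{pq}.\tag{2.3}$$

If $pq=1$, all the updates coincide. If $pq>1$, the formulas of Davidon and Schnabel (see Schnabel (1976), Theorems 2.6 and 3.5) read as follows.

- **OC** has $\xi=q$ if $p+q<2pq$. Otherwise $p$ and $q$ lie on opposite sides of 1, and OC is the symmetric rank one (SR1) update, $\xi=p(1-q)/(p-1)$.
- **OCX** equals OC if $p,q\ge1$. It is DFP ($\xi=1$) if $q<1$, and BFGS ($\xi=pq$) if $p<1$.

In each of these cases $\det(N_2-I)=p(1-q)/\xi-(p-1)\le0$, so 1 lies between the eigenvalues of $N_2$. For OC and OCX, therefore, the first inequality of (2.3) is an equality and $K=\kappa(H,\bar H)$.

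By (2.1), $\bar H^{-1}$ is itself an update of $H^{-1}$, with $(p,q,\xi)$ replaced by $(q,p,pq/\xi)$. This symmetry preserves OC, OCX, $K$ and $\kappa$. It will let us assume $p\ge q$.

We use three elementary facts about numbers $K,L,M\ge1$.

- **(E1)** $h(KL)\ge h(K)h(L)$.
- **(E2)** If $h(M)\ge h(K)h(L)$, then $\nu(M)\ge\nu(K)\nu(L)$ and $h(M)\ge\nu(K)h(L)$.
- **(E3)** If $M\ge L$, then $\nu(\omega M)/\nu(\omega L)$ and $h(\omega M)/h(\omega L)$ are nondecreasing in $\omega\ge1$.

The first follows from the addition formula for $\cosh$. The second follows from $(h(K)-1)(h(L)-1)\ge0$ and $h\ge\nu$. The third holds because $\tanh$ is increasing.

## 3. The Accumulated Conditioning

We shall prove the one-step inequalities

$$\nu(\kappa(H,G))\ge\nu(K)\,\nu(\kappa(\bar H,G))\qquad\text{for OC},\tag{3.1}$$

$$h(\kappa(H,G))\ge\nu(K)\,h(\kappa(\bar H,G))\qquad\text{for OCX},\tag{3.2}$$

for every s.p.d. $G$ with $Gy=s$. If $pq=1$, then $z=0$ and $\kappa(H)=K\kappa(\bar H)$, so both follow from (E1) and (E2). For the proofs we may thus assume $pq>1$ and $p\ge q$.

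### 3.1 Reduction to three variables

Let $\Gamma(H)=\prod_j\max\{\lambda_j(H),1\}$, so that $\kappa(H)=\Gamma(H)^2/\det H$. By Cauchy interlacing, the determinant of the compression of $H$ to any subspace lies between $\det H/\Gamma(H)$ and $\Gamma(H)$. The upper value is attained. Here the zero subspace is given determinant 1.

**Lemma 3.1.** *It suffices to prove (3.1) and (3.2) when $n=3$, $s=e_1$ and*

$$\bar H=\operatorname{diag}(1,X,Y),\qquad v=(0,\sqrt\theta,\sqrt{1-\theta})^T,\qquad H=\bar H^{1/2}N\bar H^{1/2},\tag{3.3}$$

*where $X>1>Y>0$, $0\le\theta\le1$, and $N$ is as in Lemma 2.1.*

**Proof.** Split $s^\perp$ into orthogonal $\bar H$-invariant subspaces $W_+$ and $W_-$, on which $\bar H\succeq I$ and $\bar H\preceq I$ respectively. By appending an identity block to $H$ and $\bar H$ we may suppose both are nonzero. In each $W_\pm$ choose a hyperplane orthogonal to $z$, and let $U$ be the sum of these two subspaces. Then $U^\perp$ has dimension three and contains $s$ and $z$, and $H-\bar H$ vanishes on $U$.

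Let $J$ be the common $U$-block of $H$ and $\bar H$, and let $H'$ and $\bar H'$ be its Schur complements in them. Principal blocks and Schur complements preserve each of the relations $\succeq I$ and $\preceq I$. Hence

$$\bar H'=\operatorname{diag}(1,X,Y),\qquad X\ge1\ge Y,\qquad \kappa(\bar H)=\kappa(J)\,\kappa(\bar H').$$

A single congruence takes $H$ and $\bar H$ to $J\oplus H'$ and $J\oplus\bar H'$. So $\bar H'^{-1}H'$ has the same nonunit eigenvalues as $N$. Moreover $s^TH's=p$, and the range of $H'-\bar H'$ lies in the span of $s$ and $z$. After a choice of signs, the reduced pair therefore has the form (3.3) with the same block $N_2$.

Next take subspaces $V_1\subset U$ and $V_2\subset U^\perp$. In the compression of $H$ to $V_1\oplus V_2$, the Schur complement of the $V_1$-block dominates the compression of $H'$ to $V_2$. This is because its quadratic form is a minimum over $V_1$ rather than over all of $U$. Taking determinants and maximizing gives $\Gamma(H)\ge\Gamma(J)\Gamma(H')$. Since $\det H=\det J\det H'$, we get

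$$\kappa(H)\ge\kappa(J)\,\kappa(H').$$

Either inequality for the reduced pair implies $\kappa(H')\ge\kappa(\bar H')$. Then (E3), with $\omega=\kappa(J)$, gives that inequality for the original pair. The cases $X=1$ and $Y=1$ follow by continuity. ∎

In the setting (3.3) we have $\kappa(\bar H)=X/Y$. Put

$$\Delta=\det H,\qquad F=\Gamma(H)+\Delta/\Gamma(H)=2\sqrt\Delta\;h(\kappa(H)).$$

**Lemma 3.2.** *In the setting (3.3),*

$$F\ge\operatorname{tr}H-1,\qquad F\ge\Delta(\operatorname{tr}H^{-1}-1).\tag{3.4}$$

*The two right sides are equal if $\det(H-I)=0$. For fixed $N_2$, $X$ and $Y$, the minimum of $\kappa(H)$ over $\theta$ is attained at $\theta=0$, at $\theta=1$, or at a point where $\det(H-I)=0$.*

**Proof.** Positive numbers lying on one side of 1 satisfy $\prod\lambda_j\ge1+\sum(\lambda_j-1)$. Apply this to the eigenvalues on each side and add. This gives the first inequality, and the second is the first applied to $H^{-1}$. If the eigenvalues are $1,\lambda,\lambda'$, both right sides equal $\lambda+\lambda'$.

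The traces of $H$ and $H^{-1}$ are affine in $\theta$, and $\Delta$ is constant. So the characteristic polynomial is affine in $\theta$. In particular, $\det(H-I)$ vanishes either identically or at most once.

On an interval where it does not vanish, the number of eigenvalues above 1 is constant. If that number is 0 or 3, then $\kappa(H)$ is constant. Otherwise one eigenvalue $\lambda(\theta)$ is alone on its side of 1, and $\kappa(H)=(\lambda^2/\Delta)^{\pm1}$. A value taken twice by $\lambda$ is a characteristic root for every $\theta$. Hence the continuous function $\lambda$ is constant or injective, and $\kappa(H)$ is monotone on the interval. ∎

### 3.2 Optimal conditioning in the entire family

**Lemma 3.3.** *The OC update satisfies (3.1).*

**Proof.** The right side of (3.1) does not depend on $\theta$, so we need only consider the values of $\theta$ in Lemma 3.2. Write $p'=pq/\xi$. If $\xi=q$, then $p'=p$. In the SR1 case we have $p>1>q$ and $p'=q(p-1)/(1-q)\le p$, and $N-I$ is positive semidefinite of rank one.

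*Case 1: $\theta=0$ or $1$.* After a permutation, $H=H_2\oplus\zeta'$, where $\{\zeta,\zeta'\}=\{X,Y\}$ and

$$\operatorname{tr}H_2=p+p'\zeta,\qquad \det H_2=\zeta\det N_2 .$$

Suppose $p'=p$ or $\zeta<1$. Then $p+p'\zeta\ge\frac12(p+p')(1+\zeta)$. Since $\kappa(H_2)$ is at least the condition number of $H_2$, it follows that

$$h(\kappa(H_2))\ge h(K)\,h(\max\{\zeta,1/\zeta\}).$$

The remaining possibility is the SR1 update with $\zeta>1$. There $\kappa(H_2)\ge\det H_2=K\zeta$, and (E1) gives the same inequality. Now apply (E2), and then (E3) with $\omega=\max\{\zeta',1/\zeta'\}$.

*Case 2: $\det(H-I)=0$.* For the SR1 update, $\det(H-I)=(p-1)(X-1)(Y-1)\ne0$. So here $\xi=q$ and $p+q<2pq$. Abbreviate $h=h(K)=\sqrt{pq}$ and $\nu=\nu(K)$, and put

$$\gamma=\sqrt{p/q},\qquad\delta=\sqrt{XY},\qquad t=\theta X+(1-\theta)Y,\qquad t'=X+Y-t .$$

Then

$$\sqrt\Delta=\gamma\delta,\qquad \operatorname{tr}H=p+pt+t',\qquad\operatorname{tr}H^{-1}=q+(qt'+t)/\delta^2 .$$

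Let $\gamma m$ be the common value of the right sides of (3.4). With $A=t-\delta^2$ and $B=t'-1$, its two expressions are

$$m=h(1+\delta^2)+hA+\gamma^{-1}B,\qquad m=h(1+\delta^2)+\gamma A+hB .$$

Multiply them by $h-\gamma$ and $h-\gamma^{-1}$ respectively, and add. This yields

$$m=h(1+\delta^2)+\frac{h^2-1}{2h-\gamma-\gamma^{-1}}\,(A+B).$$

The denominator equals $(2pq-p-q)/h>0$ and is at most $2(h-1)$. The fraction is therefore at least $\nu$. Also $A+B=X+Y-1-\delta^2=(X-1)(1-Y)>0$. Using $h-\nu=\nu-1$, we find

$$m\ge\nu(X+Y)+(\nu-1)(1+\delta^2)\ge\nu(X+Y)+2(\nu-1)\delta .$$

By (3.4), $2h(\kappa(H))\ge m/\delta$. Hence

$$4\nu(\kappa(H))\ge\frac m\delta+2\ge\nu\cdot\Big(\frac{X+Y}{\delta}+2\Big)=4\,\nu(K)\,\nu(X/Y).\qquad∎$$

In terms of $d=\frac14\ln\kappa$, inequality (3.1) says

$$\cosh d(H,G)\ge\cosh d(H,\bar H)\,\cosh d(\bar H,G).$$

This is the inequality obeyed by projection onto a convex set in the hyperbolic plane. In particular, the OC update is the unique s.p.d. matrix $G$ with $Gy=s$ that minimizes $\kappa(H,G)$, with no restriction on the rank of the change.

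### 3.3 Optimal conditioning in the convex class

**Lemma 3.4.** *The OCX update satisfies (3.2).*

**Proof.** If $q\ge1$, then OCX is OC, and (3.2) follows from (3.1) because $h=2\nu-1$ and $\nu(K)\ge1$.

Let $q<1$, so that the update is DFP. Then $\Delta=pXY$, $r^2=p(pq-1)$ and $h(K)=\frac12\sqrt p\,(1+q)$. The leading $2\times2$ minor of $H$ is $pX$. It lies between $\Delta/\Gamma(H)$ and $\Gamma(H)$, so

$$F\ge pX+\Delta/(pX)=pX+Y .$$

The lower $2\times2$ block of $N^{-1}$ is the identity, so $\operatorname{tr}H^{-1}=q+1/X+1/Y$. By (3.4) and $Y<1$,

$$F\ge p(X+Y)-p(1-q)XY\ge pqX+pY .$$

Average these two bounds with the positive weights $p-pq$ and $p-1$, whose sum is $\sigma=2p-pq-1$. The coefficients of $X$ and $Y$ become equal, and

$$\frac F{X+Y}\ge1+\frac{(p-1)^2}\sigma\ge p-\frac\sigma4=\frac{2p+pq+1}4\ge\frac{p+pq+2\sqrt p}4=\sqrt p\,\nu(K).$$

Multiplying by $(X+Y)/(2\sqrt\Delta)$ gives (3.2). ∎

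Applying Lemmas 3.3 and 3.4 at successive updates proves the upper bounds.

**Theorem 3.5.** *Let $n\ge3$, let $H_0$ and $G$ be s.p.d., let $Gy_i=s_i\ne0$ for all $i$, and put $\kappa=\kappa(H_0,G)$. Then for every $k$,*

$$\prod_{i<k}\nu(K_i)\le\nu(\kappa)\quad\text{if all updates are OC},$$

$$\prod_{i<k}\nu(K_i)\le2\nu(\kappa)-1\quad\text{if all updates are OCX}.$$

*In both cases $\kappa(H_i,G)$ is nonincreasing and $\sum_i(\ln K_i)^2<\infty$.*

Note that $2\nu(\kappa)-1<\nu(4\kappa)$. The bound for the convex class is thus no worse than Davidon's bound with an initial error four times as large.

The product in Theorem 3.5 also governs convergence. Suppose unit steps $s_i=-H_ig_i$ are taken, where $g_i$ is the gradient. Then $g_{i+1}=(H_{i+1}^{-1}-H_i^{-1})s_i$. Diagonalizing the two matrices simultaneously gives

$$\frac{g_{i+1}^TH_{i+1}g_{i+1}}{g_i^TH_ig_i}\le\frac{(K_i-1)^2}{K_i}=16\,\nu(K_i)\big(\nu(K_i)-1\big).$$

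Let $M$ be the applicable bound in Theorem 3.5. Superadditivity of the geometric mean then gives, for any s.p.d. $H_0$,

$$g_k^TH_kg_k\le M\,\big[16(M^{1/k}-1)\big]^k\,g_0^TH_0g_0 .$$

This passage from a product bound to a superlinear rate follows Rodomanov and Nesterov (2021, Theorem 4.2).

## 4. The Limits of Improvement

Our exact examples have $G=I$ and use unit vectors $y_i=s_i$ that turn within a fixed plane. After each update, the last step is an eigenvector of the new matrix with eigenvalue 1. The next lemma exhibits a quantity whose evolution does not depend on $\phi$.

**Lemma 4.1.** *Let $H$ be s.p.d., and let $e,u$ be orthonormal with $He=e$. For $C^2+S^2=1$, let $\bar H$ be any positive definite update with $y=s=Ce+Su$, and put $\bar u=-Se+Cu$. Define*

$$P=u^THu-1,\qquad Q=u^TH^{-1}u-1,$$

*and define $\bar P,\bar Q$ in the same way from $\bar H$ and $\bar u$. Then, with $\eta=1+\phi(p-1)$,*

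$$p=1+S^2P,\qquad q=1+S^2Q,\qquad\bar P=C^2P\,\frac\eta p,\qquad\bar Q=C^2Q\,\frac\eta\xi .\tag{4.1}$$

*If $P,Q>0$ and $0<S<1$, then $\bar P,\bar Q>0$ and*

$$\frac1{\bar P}+\frac1{\bar Q}=\frac1{C^2}\Big(\frac1P+\frac1Q+S^2\Big).\tag{4.2}$$

**Proof.** Since $(H-I)e=0$, we have $p=1+S^2P$, $\bar u^Tz=CSP$ and $\bar u^TH\bar u=1+C^2P$. The same holds for $H^{-1}$ with $q,\tilde z,Q$. Substitution in (2.1) gives (4.1), on using

$$p=\eta+(1-\phi)S^2P,\qquad\xi=\eta+\phi pS^2Q .$$

Let $P,Q>0$. Then $\eta\ge1$ if $\phi\ge0$, and $\eta>\xi>0$ if $\phi<0$. So $\bar P,\bar Q>0$. The last display and the identity $1-\phi+\phi p=\eta$ also give

$$\frac pP+\frac\xi Q=\eta\Big(\frac1P+\frac1Q+S^2\Big),$$

which is (4.2). ∎

### 4.1 A lower bound for the entire family

We can now prove the main result.

**Theorem 4.2.** *Let $n\ge3$ and $\kappa>1$. Let $L_0,L_1,\dots$ be a finite or infinite sequence of numbers greater than 1 with $\prod_i\nu(L_i)\le\nu(\kappa)$. Take*

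$$G=I,\qquad H_0=\operatorname{diag}(1,\kappa^{1/2},\kappa^{-1/2},1,\dots,1),$$

*so that $\kappa(H_0,G)=\kappa$. Then there are unit vectors $y_i=s_i$ such that every sequence of positive definite updates (1.1) has $K_i\ge L_i$ for all $i$. For OC and OCX, $K_i=L_i$ for all $i$.*

**Proof.** Let $\Omega_i=\nu(\kappa)/\prod_{j<i}\nu(L_j)$. Start with $e=e_1$ and $u=(e_2+e_3)/\sqrt2$. At update $i$, take the step of Lemma 4.1 with $C,S\ge0$ and

$$S^2=\frac{\nu(L_i)-1}{\Omega_i-1},$$

and then replace $(e,u)$ by $(s,\bar u)$. The hypothesis gives $0<S\le1$, with $S=1$ possible only at a final update. The steps do not depend on the parameters $\phi_i$.

We claim that before update $i$,

$$P,Q>0,\qquad\frac1P+\frac1Q=\frac1{\Omega_i-1}.$$

Initially $P=Q=h(\kappa)-1=2(\Omega_0-1)$, as required. If the claim holds for $i$ and $S<1$, then (4.2) gives

$$\frac1{\bar P}+\frac1{\bar Q}=\frac{\nu(L_i)}{\Omega_i-\nu(L_i)}=\frac1{\Omega_{i+1}-1}.$$

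This proves the claim. Now (2.3), the Cauchy–Schwarz inequality and the inequality of geometric and harmonic means give

$$h(K_i)\ge\sqrt{(1+S^2P)(1+S^2Q)}\ge1+S^2\sqrt{PQ}\ge1+2S^2(\Omega_i-1)=h(L_i).$$

If $P=Q$, then $p=q>1$, and both OC and OCX take $\xi=q=p$. All the inequalities above are then equalities, and $\bar P=\bar Q$ by (4.1). The last assertion follows by induction. ∎

In this example $\kappa$ is the ordinary condition number of $H_0$. The parameters may be chosen with knowledge of $G$ and of all the steps.

Theorems 3.5 and 4.2 together show that, for given $\kappa$, OC minimizes the worst case of every nondecreasing function of $K_0,\dots,K_{k-1}$. (A value $K_i=1$ is reproduced by taking $S=0$.) We record two instances.

**Corollary 4.3.** *Consider all problems in Theorem 3.5 with a given $\kappa>1$. The following are the least worst-case values achievable in the Broyden family, and OC achieves them.*

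*(i) The number of updates with $K_i\ge L$, where $L>1$: $\ \lfloor\ln\nu(\kappa)/\ln\nu(L)\rfloor$.*

*(ii) The product $K_0\cdots K_{k-1}$: $\ L^k$, where $L>1$ solves $\nu(L)^k=\nu(\kappa)$.*

**Proof.** The lower bounds are Theorem 4.2 with all $L_i=L$. The upper bounds follow from Theorem 3.5, using the convexity of $\ln\cosh$ in (ii). ∎

For fixed $k$ and $\kappa\to\infty$, the value in (ii) is asymptotic to $16^{k-1}\kappa$. Since $2\nu(\kappa)-1<\nu(4\kappa)$, the worst case for OCX is then at most $4+o(1)$ times as large, whatever the value of $k$.

### 4.2 Lower bounds for the convex class

Call $E=\prod_i\nu(K_i)-1$ the *excess* of a sequence of updates. It vanishes only when the matrix never changes. The worst excess of OC is $\nu(\kappa)-1$, and that of OCX is at most $2(\nu(\kappa)-1)$.

**Theorem 4.4.** *Let $n\ge3$ and $\beta<2$. There are $\kappa>1$, a matrix $H_0$ with $\kappa(H_0,I)=\kappa$, and finitely many vectors $y_i=s_i$, such that every sequence of updates from the convex class has $E>\beta(\nu(\kappa)-1)$.*

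**Proof.** Take $H_0=\operatorname{diag}(1,\kappa,1,\dots,1)$, $e=e_1$ and $u=e_2$. Apply Lemma 4.1 repeatedly with a fixed $S\in(0,1)$, replacing $(e,u)$ by $(s,\bar u)$ each time. The plane of $e_1,e_2$ remains invariant, so $u$ is always an eigenvector and $Q=-P/(1+P)$. Therefore

$$pq-1=S^2C^2P^2/(1+P).$$

In the convex class $1\le\eta\le p$ whenever $P>0$. Hence (4.1) gives

$$\rho^i(\kappa-1)\le P_i\le\kappa-1,\qquad\rho=\frac{C^2}{1+S^2(\kappa-1)}.$$

At update $i$ we thus have $pq-1\ge\epsilon\rho^{2i}$, where $\epsilon=S^2C^2(\kappa-1)^2/\kappa$. By (2.3), after $k$ updates,

$$E\ge\sum_{i<k}\big(\nu(K_i)-1\big)\ge\frac{\epsilon}{2(1+\sqrt{1+\epsilon})}\cdot\frac{1-\rho^{2k}}{1-\rho^2}.$$

Let $k\to\infty$ and then $S\to0$. Since $1-\rho^2\sim2\kappa S^2$, the right side tends to $(1-1/\kappa)^2/8$. As $\kappa\to1$ we have $\nu(\kappa)-1\sim(\kappa-1)^2/16$, so the ratio of the two tends to 2. ∎

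The same starting matrix shows that the choice of $\phi$ within the convex class matters. The slow correction of an eigenvalue used below is akin to the effect studied by Powell (1986).

**Lemma 4.5.** *Let $n\ge3$ and $\kappa,L>1$. For each of BFGS and DFP there is a problem as in Theorem 3.5 on which $\lfloor(\kappa-1)/(L-1)\rfloor$ updates have $K_i\ge L$.*

**Proof.** For BFGS, start as in Theorem 4.4, and take $S^2=(L-1)/P$ for as long as $P\ge L-1$. Then $p=L$, and $\bar P=P-(L-1)$ by (4.1). The matrix $N$ has the eigenvalue 1 and $s^TNs=p$, so $K\ge L$. For DFP, start from $H_0^{-1}$ and use the symmetry of Section 2. ∎

For OCX the corresponding count is at most $\ln\kappa/(2\ln\nu(L))$, by Theorem 3.5 and $h(\kappa)\le\sqrt\kappa$.

### 4.3 Quasi-Newton steps

Finally we show that steps generated by the method itself come arbitrarily close to the first bound of Theorem 3.5 when the initial error is small.

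**Theorem 4.6.** *Let $n\ge3$ and $f(x)=\frac12\|x\|^2$. Let $\ell_0,\dots,\ell_{k-1}>0$ satisfy $\sum\ell_i^2<1$. For small $\epsilon>0$ there are $x_0$, a matrix $H_0$ with $\ln\kappa(H_0,I)=\epsilon$, and step lengths $\alpha_i=1+O(\epsilon)$ with the following property. If each update is OC or lies in the convex class, the iteration $x_{i+1}=x_i-\alpha_iH_i\nabla f(x_i)$ has*

$$\ln K_i=\epsilon\ell_i+O(\epsilon^2),\qquad 0\le i<k.$$

*Consequently $E/(\nu(\kappa)-1)\to\sum\ell_i^2$ as $\epsilon\to0$.*

**Proof.** Put $\rho_i=(1-\sum_{j<i}\ell_j^2)^{1/2}$, $S_i=\ell_i/\rho_i$ and $C_i=\rho_{i+1}/\rho_i$. We maintain an orthonormal triple $(e,u,w)$, independent of $\epsilon$, such that

$$H_i=I+\tfrac12\epsilon\rho_i(uw^T+wu^T)+O(\epsilon^2)$$

and $x_i$ is a nonzero multiple of $\hat s+O(\epsilon)$, where $\hat s=C_ie+S_iu$. To start, take $H_0=\exp\big(\frac12\epsilon(uw^T+wu^T)\big)$ and $x_0=\hat s$.

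Up to sign, the normalized step is $\hat s+O(\epsilon)$. Hence $p-1$ and $q-1$ are $O(\epsilon^2)$, and $z=\frac12\epsilon\ell_iw+O(\epsilon^2)$. The proof of Lemma 2.1 gives

$$pq-1=z^T\Sigma^{-1}z/p=\tfrac14\epsilon^2\ell_i^2+O(\epsilon^3).$$

Thus $2pq-p-q=(pq-1)+(p-1)(q-1)>0$, and OC has $\phi=(q-1)/(pq-1)=O(1)$. For any bounded $\phi$, (2.1) gives

$$H_{i+1}-H_i=-\tfrac12\epsilon\ell_i(\hat sw^T+w\hat s^T)+O(\epsilon^2).$$

This proves the formula for $\ln K_i$. With $\bar u=-S_ie+C_iu$, it also gives

$$H_{i+1}=I+\tfrac12\epsilon\rho_{i+1}(\bar uw^T+w\bar u^T)+O(\epsilon^2).$$

Take $\alpha_{k-1}=1$, and for $i<k-1$ take $\alpha_i=1-\epsilon\ell_iC_{i+1}/(2S_{i+1})$. In the latter case $x_{i+1}=(I-\alpha_iH_i)x_i$ is a nonzero multiple of $C_{i+1}\hat s-S_{i+1}w+O(\epsilon)$. The induction continues with the triple $(\hat s,-w,-\bar u)$.

The last assertion follows from $\nu(K)=1+(\ln K)^2/16+O((\ln K)^4)$. ∎

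## 5. Summary and Recommendations

Davidon's update is defined by looking one step ahead. On quadratics with arbitrary steps it is nevertheless the best rule in the Broyden family for a whole sequence, in the worst case over problems with a given initial error $\kappa$. Schnabel's restriction to the convex class at most doubles the worst excess, for any number of updates and any $n\ge3$. No rule in the convex class has a smaller constant.

If conditioning is the aim, these results support Schnabel's recommendation. For a fixed threshold, OC and OCX make $O(\ln\kappa)$ ill-conditioned updates, while BFGS or DFP alone may make a number proportional to $\kappa$. This is a comparison of worst cases, and it does not rank the methods on an individual problem.

Our lower bounds concern formula (1.1) applied to the given pairs $(s_i,y_i)$. They do not cover methods that rescale $H$, or that first project the pairs as Davidon's full algorithm does. Two quantities also remain undetermined. One is the exact worst case in the convex class for each fixed $\kappa$, since our example approaches the constant 2 only as $\kappa\to1$. The other is the exact worst case for fixed $\kappa$ when every step must be a quasi-Newton step.
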